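\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,bm,bbold,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}

\title{A Constrained Tropical Optimization Problem:\\
A Short Proof of the Complete Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper concerns the minimization of $\bm{x}^{-}\bm{A}\bm{x}$ over an
idempotent semifield under the constraints
$\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}$ and $\bm{C}\bm{x}\leq\bm{h}$. Krivulin
found the minimum and all minimizers by solving a parametric system of
inequalities. We prove his theorem, under the original hypotheses, in about
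a page starting from the definitions. Each term in the formula for the
minimum comes from a product of the matrices $\bm{A}$ and $\bm{B}$, and
applying that product to a feasible vector shows that the term is a lower
bound. An explicit vector attains the largest bound. The proof needs no
spectral theory, matrix normal form or solvability criterion. The same
argument expresses the minimum as one spectral radius, computable in cubic
time. A scheduling example illustrates the proof.
\end{abstract}

\section{Introduction}

Minimax problems in project scheduling and decision making often lead to
the tropical objective function $\bm{x}^{-}\bm{A}\bm{x}$. Without
constraints, its least value is the spectral radius of $\bm{A}$
\cite{CG}. The constraint $\bm{B}\bm{x}\leq\bm{x}$ is added in \cite{K12}
under an irreducibility assumption, and the constraint
$\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}$ is treated in \cite{K13a} without that
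assumption.

Krivulin \cite[Theorem~4]{K13} solves the problem with the further
constraint $\bm{C}\bm{x}\leq\bm{h}$. He regards the unknown minimum as a
parameter in a system of inequalities, establishes a criterion for such
systems to be solvable, and transforms the criterion until the parameter
can be isolated. The criterion rests on the general solution of a linear
inequality, which is derived in \cite{K13a} from the irreducible case
through the block-triangular normal form.

Later works extend the objective function \cite{K15} and consider two-stage
problems \cite{KS}. They take the solvability criterion as a known result
and follow the same parametric scheme, as do all proofs of the theorem and
its extensions that we know.

In this paper, we prove the theorem without solving for a parameter. A
feasible vector $\bm{x}$ with objective value $\mu$ satisfies
$\bm{A}\bm{x}\leq\mu\bm{x}$ and $\bm{B}\bm{x}\leq\bm{x}$. Therefore
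$\bm{W}\bm{x}\leq\mu^{k}\bm{x}$ for every product $\bm{W}$ of these matrices
in which $\bm{A}$ occurs $k$ times. This one inequality accounts for all
terms of Krivulin's formula, and what remains is a direct check of the
proposed solutions.

The elementary devices we use are classical. Bounding the weights of cycles
and paths by means of a feasible vector is the easy half of the duality
between potentials and cycles in a graph \cite{Gallai}. Lemma~\ref{L-star}
is due to Carr\'e \cite{Carre}. The link between $\bm{S}\bm{x}\leq\bm{x}$
and $\bm{S}^{\ast}\bm{x}=\bm{x}$ is standard in the study of subeigenvectors
\cite{Butkovic,SSB}. The theorem, the matrix $\theta^{-1}\bm{A}\oplus\bm{B}$
and the idea of expanding its powers come from \cite{K12,K13a,K13}. Our
contribution is the short argument built from these devices. None of the
cited results is assumed in it.

Section~\ref{S-PD} fixes the notation, and Section~\ref{S-LI} proves the two
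elementary facts we need. Section~\ref{S-OP} contains the proof of the
theorem, a comparison with the earlier proof, and some consequences.
Section~\ref{S-AS} gives a scheduling example.

\section{Preliminary definitions}\label{S-PD}

We keep the setting and notation of \cite{K13}.

\subsection{Idempotent semifield}

Let $\langle\mathbb{X},\zero,\one,\oplus,\otimes\rangle$ be a commutative
semiring in which $a\oplus a=a$ and every nonzero element is invertible. The
sign $\otimes$ is omitted. We write $a\leq b$ when $a\oplus b=b$, and assume
that this order is linear. Thus a finite sum is its largest summand, $\zero$
is the least element, and both operations are isotone.

Every element is assumed to have a $k$th root for each integer $k\geq1$.
Since $a<b$ implies $a^{k}<b^{k}$, the root is unique, and $a^{1/k}\leq b$ is
equivalent to $a\leq b^{k}$. The main example is $\mathbb{R}_{\max,+}$, where
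$\oplus=\max$, $\otimes=+$, $\zero=-\infty$ and $\one=0$.

\subsection{Matrix and vector algebra}

Matrices are added and multiplied by the usual rules with the operations of
$\mathbb{X}$, and are compared entrywise. The identity matrix is $\bm{I}$.
For $\bm{M}=(m_{ij})\in\mathbb{X}^{n\times n}$, put
$$
\tr\bm{M}=\bigoplus_{i=1}^{n}m_{ii},
\qquad
\Tr(\bm{M})=\bigoplus_{p=1}^{n}\tr\bm{M}^{p},
\qquad
\bm{M}^{\ast}=\bigoplus_{p=0}^{n-1}\bm{M}^{p}.
$$
The trace is additive and satisfies $\tr(\bm{M}\bm{N})=\tr(\bm{N}\bm{M})$.
Note also that $\bm{M}^{\ast}\geq\bm{M}^{0}=\bm{I}$.

A vector is \emph{regular} if none of its entries is $\zero$, and a matrix is
\emph{column-regular} if each of its columns has a nonzero entry. For a
regular column (row) vector $\bm{y}$, we denote by $\bm{y}^{-}$ the row
(column) vector with entries $y_{i}^{-1}$.

\subsection{Spectral radius}

The spectral radius of $\bm{M}\in\mathbb{X}^{n\times n}$ is
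$$
\rho(\bm{M})=\bigoplus_{k=1}^{n}\tr^{1/k}(\bm{M}^{k}).
$$
It is known to be the greatest eigenvalue of $\bm{M}$, but we use only this
formula.

\section{Linear inequalities}\label{S-LI}

For a regular column vector $\bm{y}$, a vector $\bm{z}$ and a scalar
$\alpha$, we have
\begin{equation}
\bm{y}^{-}\bm{z}\leq\alpha
\quad\Longleftrightarrow\quad
\bm{z}\leq\alpha\bm{y},
\label{E-res}
\end{equation}
because both sides say that $y_{i}^{-1}z_{i}\leq\alpha$ for all $i$.

The next statement is our only combinatorial step. We include its usual
proof.

\begin{lemma}[Carr\'e]\label{L-star}
If $\bm{S}\in\mathbb{X}^{n\times n}$ and $\Tr(\bm{S})\leq\one$, then
$\bm{S}\bm{S}^{\ast}\leq\bm{S}^{\ast}$.
\end{lemma}
\begin{proof}
It suffices to show that $\bm{S}^{n}\leq\bm{S}^{\ast}$. The entry
$(j_{0},j_{n})$ of $\bm{S}^{n}$ is a sum of products
$s_{j_{0}j_{1}}\cdots s_{j_{n-1}j_{n}}$. In each product, two of the $n+1$
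indices coincide, say $j_{p}=j_{q}$ with $p<q$. The block
$s_{j_{p}j_{p+1}}\cdots s_{j_{q-1}j_{q}}$ is at most
$\tr\bm{S}^{q-p}\leq\one$, so deleting it does not decrease the product.
What is left, with an empty product read as $\one$, is a summand of the same
entry of $\bm{S}^{n-(q-p)}\leq\bm{S}^{\ast}$.
\end{proof}

\section{An optimization problem}\label{S-OP}

\subsection{Problem formulation}

Let $\bm{A},\bm{B}\in\mathbb{X}^{n\times n}$,
$\bm{C}\in\mathbb{X}^{m\times n}$, $\bm{g}\in\mathbb{X}^{n}$ and
$\bm{h}\in\mathbb{X}^{m}$. We consider the following problem over regular
vectors $\bm{x}\in\mathbb{X}^{n}$:
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},
\qquad\bm{C}\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-main}
\end{equation}
A regular vector that satisfies the constraints is called \emph{feasible}.

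\subsection{The main result}

\begin{theorem}[{Krivulin \cite[Theorem~4]{K13}}]\label{T-main}
Assume that $\rho(\bm{A})>\zero$, that $\bm{C}$ is column-regular, that
$\bm{h}$ is regular, and that
\begin{equation}
\Tr(\bm{B})\oplus\bm{h}^{-}\bm{C}\bm{B}^{\ast}\bm{g}\leq\one.
\label{E-hyp}
\end{equation}
Then problem \eqref{P-main} has a minimum, equal to
\begin{equation}
\theta
=
\bigoplus_{k=1}^{n}\
\bigoplus_{\substack{i_{0},\ldots,i_{k}\geq0\\ i_{0}+\cdots+i_{k}\leq n-k}}
\tr^{1/k}\bigl(\bm{B}^{i_{0}}(\bm{A}\bm{B}^{i_{1}}\cdots\bm{A}\bm{B}^{i_{k}})
(\bm{I}\oplus\bm{g}\bm{h}^{-}\bm{C})\bigr).
\label{E-theta}
\end{equation}
With $\bm{S}=\theta^{-1}\bm{A}\oplus\bm{B}$, a regular vector $\bm{x}$ is a
minimizer if and only if
\begin{equation}
\bm{x}=\bm{S}^{\ast}\bm{u}
\quad\text{for some $\bm{u}$ with}\quad
\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{C}\bm{S}^{\ast})^{-}.
\label{E-sol}
\end{equation}
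The vector $\bm{u}$ can always be taken regular.
\end{theorem}

\begin{proof}
The row vector $\bm{c}=\bm{h}^{-}\bm{C}$ is regular by the assumptions on
$\bm{C}$ and $\bm{h}$. By \eqref{E-res}, the constraints read
$$
\bm{B}\bm{x}\leq\bm{x},
\qquad
\bm{g}\leq\bm{x},
\qquad
\bm{c}\bm{x}\leq\one.
$$
Call a product $\bm{W}$ of at most $n$ factors, each $\bm{A}$ or $\bm{B}$, a
\emph{word}, and call the number $k$ of factors $\bm{A}$ its \emph{degree}.
Since $\tr(\bm{W}\bm{g}\bm{c})=\bm{c}\bm{W}\bm{g}$, formula \eqref{E-theta}
says that $\theta$ is the least scalar such that
\begin{equation}
\tr\bm{W}\oplus\bm{c}\bm{W}\bm{g}\leq\theta^{k}
\quad\text{for all words $\bm{W}$ of degree $k\geq1$.}
\label{E-words}
\end{equation}
The words $\bm{A}^{k}$ give $\theta\geq\rho(\bm{A})>\zero$, so $\bm{S}$ is
defined.

\medskip\noindent\emph{Lower bound.}
Let $\bm{x}$ be feasible and put $\mu=\bm{x}^{-}\bm{A}\bm{x}$. Then
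$\bm{A}\bm{x}\leq\mu\bm{x}$ by \eqref{E-res}, and $\bm{B}\bm{x}\leq\bm{x}$.
Applying the factors of a word $\bm{W}$ of degree $k$ to $\bm{x}$ one at a
time, we obtain $\bm{W}\bm{x}\leq\mu^{k}\bm{x}$. Hence
$$
w_{ii}x_{i}\leq\mu^{k}x_{i}\quad\text{for all $i$},
\qquad
\bm{c}\bm{W}\bm{g}\leq\bm{c}\bm{W}\bm{x}\leq\mu^{k}\bm{c}\bm{x}\leq\mu^{k}.
$$
Cancelling $x_{i}$, we see that \eqref{E-words} holds with $\mu$ in place of
$\theta$. Thus $\mu\geq\theta$.

\medskip\noindent\emph{Attainment.}
For $p\leq n$, the matrix $\bm{S}^{p}$ is the sum of $\theta^{-k}\bm{W}$ over
the words $\bm{W}$ with $p$ factors, where $k$ is the degree of $\bm{W}$. So
$\Tr(\bm{S})\oplus\bm{c}\bm{S}^{\ast}\bm{g}$ is a sum of terms
$\theta^{-k}\tr\bm{W}$ and $\theta^{-k}\bm{c}\bm{W}\bm{g}$. The terms with
$k\geq1$ are at most $\one$ by \eqref{E-words}, and those with $k=0$ make up
the left side of \eqref{E-hyp}. Therefore
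$$
\Tr(\bm{S})\leq\one,
\qquad
\bm{c}\bm{S}^{\ast}\bm{g}\leq\one.
$$
As $\bm{c}\bm{S}^{\ast}\geq\bm{c}$, the vector
$\bm{v}=(\bm{c}\bm{S}^{\ast})^{-}$ is defined and regular. By \eqref{E-res},
the inequality $\bm{u}\leq\bm{v}$ means $\bm{c}\bm{S}^{\ast}\bm{u}\leq\one$.
In particular, $\bm{g}\leq\bm{v}$.

Take any $\bm{u}$ with $\bm{g}\leq\bm{u}\leq\bm{v}$ and put
$\bm{x}=\bm{S}^{\ast}\bm{u}$. Then $\bm{x}\geq\bm{u}\geq\bm{g}$ and
$\bm{c}\bm{x}\leq\one$. Lemma~\ref{L-star} gives $\bm{S}\bm{x}\leq\bm{x}$,
that is, $\bm{A}\bm{x}\leq\theta\bm{x}$ and $\bm{B}\bm{x}\leq\bm{x}$. So
whenever $\bm{x}$ is regular, it is feasible and
$\bm{x}^{-}\bm{A}\bm{x}\leq\theta$. This is the case for every regular
$\bm{u}$ in the range, for instance $\bm{u}=\bm{v}$. Hence the minimum is
$\theta$, and every regular vector \eqref{E-sol} attains it.

\medskip\noindent\emph{Completeness.}
A minimizer $\bm{x}$ satisfies $\bm{A}\bm{x}\leq\theta\bm{x}$ and
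$\bm{B}\bm{x}\leq\bm{x}$. Thus $\bm{S}^{p}\bm{x}\leq\bm{x}$ for all $p$, and
so $\bm{S}^{\ast}\bm{x}=\bm{x}$. Since $\bm{g}\leq\bm{x}$ and
$\bm{c}\bm{S}^{\ast}\bm{x}=\bm{c}\bm{x}\leq\one$, we obtain \eqref{E-sol}
with the regular vector $\bm{u}=\bm{x}$.
\end{proof}

\subsection{Comparison with the earlier proof}

Both proofs use equivalence \eqref{E-res}, Carr\'e's inequality, and the
expansion of $\bm{S}^{p}$ by distributivity. The table lists the other
ingredients of the proof in \cite{K13}, with the numbering of that paper,
and shows what takes their place.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.48\textwidth}p{0.42\textwidth}}
\hline
Proof in \cite{K13} & Present proof\\
\hline
The extremal property $\min\bm{x}^{-}\bm{A}\bm{x}=\rho(\bm{A})$, quoted to
show that the minimum is nonzero
&
Not needed, as $\rho(\bm{A})$ is part of the sum \eqref{E-theta}
\\
The general solution of $\bm{S}\bm{x}\oplus\bm{g}\leq\bm{x}$ (Theorem~1),
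quoted; proved in \cite{K13a} through the normal form and a star identity
&
Lemma~\ref{L-star} and the choice $\bm{u}=\bm{x}$
\\
The solvability criterion for the system (Lemma~3), whose necessity gives
the lower bound
&
The inequality $\bm{W}\bm{x}\leq\mu^{k}\bm{x}$ for the bound, and the choice
$\bm{u}=\bm{v}$ for existence
\\
The conversion of the criterion to trace form (Remark~1), and the absorption
of the resulting term $\bm{h}^{-}\bm{C}\bm{B}^{n}\bm{g}$
&
Not needed
\\
Regrouping a triple sum by powers of the parameter and solving $n$
inequalities
&
Each term is compared with $\one$ as it stands
\\
\hline
\end{tabular}
\end{center}

The saving in the second row is available from standard facts on
subeigenvectors \cite{Butkovic,SSB}. The others come from proving the lower
bound separately. Once that bound is known, the solvability criterion no
longer has to be turned into \eqref{E-theta} by a chain of equivalences, and
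a one-sided estimate at the single value $\theta$ is enough. The existence
of the minimum is established along the way.

\begin{remark}
The content of Lemma~\ref{L-star} is part of the theorem, so no proof can
avoid it. Indeed, let $\Tr(\bm{B})\leq\one$, let $\bm{u}$ be regular, and take
$\bm{A}=\bm{C}=\bm{I}$, $\bm{g}=\zero$ and $\bm{h}=\bm{B}^{\ast}\bm{u}$. Then
$\theta=\one$ and $\bm{S}^{\ast}=\bm{B}^{\ast}$, and the theorem asserts that
$\bm{B}\bm{B}^{\ast}\bm{u}\leq\bm{B}^{\ast}\bm{u}$. In $\mathbb{R}_{\max,+}$,
letting all entries of $\bm{u}$ but one tend to $-\infty$ returns the lemma.
\end{remark}

\subsection{Special cases and consequences}

The results below are by-products and play no part in the proof above.

\begin{remark}
Column-regularity of $\bm{C}$ serves only to define $\bm{v}$. For an
arbitrary $\bm{C}$, write the upper bound in \eqref{E-sol} as
$\bm{c}\bm{S}^{\ast}\bm{u}\leq\one$. The proof then applies with the choice
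$\bm{u}=\bm{v}$ replaced by the regular vector
$\bm{u}=\bm{g}\oplus(\one\oplus\bm{c}\bm{S}^{\ast}\bm{e})^{-1}\bm{e}$, where
$\bm{e}=(\one,\ldots,\one)^{T}$. In particular, it covers the case
$\bm{C}=\zero$ solved in \cite{K13a}.
\end{remark}

The lower bound argument also collapses the sum \eqref{E-theta}.

\begin{corollary}\label{C-rho}
Under the assumptions of Theorem~\ref{T-main}, we have
$\theta=\rho(\bm{A}\bm{Q})$, where
$\bm{Q}=\bm{B}^{\ast}(\bm{I}\oplus\bm{g}\bm{h}^{-}\bm{C})\bm{B}^{\ast}$.
\end{corollary}
\begin{proof}
Let $\bm{x}$ be a minimizer. From $\bm{B}^{\ast}\bm{x}=\bm{x}$ and
$\bm{g}\bm{c}\bm{x}\leq\bm{g}\leq\bm{x}$, we get $\bm{Q}\bm{x}=\bm{x}$. Hence
$(\bm{A}\bm{Q})^{k}\bm{x}\leq\theta^{k}\bm{x}$, and so
$\tr\bigl((\bm{A}\bm{Q})^{k}\bigr)\leq\theta^{k}$ for all $k$. Thus
$\rho(\bm{A}\bm{Q})\leq\theta$.

Conversely, take a trace in \eqref{E-theta} and move $\bm{B}^{i_{0}}$ to the
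end of the product. Each of the $k$ factors $\bm{A}$ is now followed by
$\bm{B}^{i_{j}}$ or by
$\bm{B}^{i_{k}}(\bm{I}\oplus\bm{g}\bm{c})\bm{B}^{i_{0}}$. These matrices are
at most $\bm{Q}$, because all exponents are less than $n$. The trace is
therefore at most $\tr\bigl((\bm{A}\bm{Q})^{k}\bigr)$, which gives
$\theta\leq\rho(\bm{A}\bm{Q})$.
\end{proof}

In $\mathbb{R}_{\max,+}$, the Floyd--Warshall algorithm computes the star,
and Karp's algorithm \cite{Karp} the spectral radius, in $O(n^{3})$
operations. So $\theta$ and the description \eqref{E-sol} take $O(n^{3}+mn)$
operations, whereas the recurrences for such sums of words in \cite{K15,KS}
take $O(n^{5})$. Absorbing the parameter-free part of a system into a star is
a familiar device for event graphs \cite{BCOQ} and parametric graphs
\cite{ZKR}. The corollary identifies its outcome with \eqref{E-theta}.

\section{Application to optimal scheduling}\label{S-AS}

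\subsection{Minimization of maximum flow time}

In the scheduling model of \cite{K13}, the semifield is
$\mathbb{R}_{\max,+}$, and the vectors $\bm{x}$ and $\bm{A}\bm{x}$ hold the
start and finish times of $n$ activities. The matrix $\bm{B}$ prescribes lags
between starts, $\bm{g}$ gives release times, and $\bm{h}$ gives deadlines.
Minimizing the longest flow time is problem \eqref{P-main} with
$\bm{C}=\bm{A}$.

By our proof, the optimality of a schedule can always be certified by a
single word $\bm{W}$. The term $\tr\bm{W}$ represents a closed chain of time
lags, and $\bm{c}\bm{W}\bm{g}$ represents a chain from a release time to a
deadline.

\subsection{Numerical example}

Consider three activities with
$$
\bm{A}=\begin{pmatrix}2&4&\zero\\ \zero&1&\zero\\ \zero&\zero&2\end{pmatrix},
\quad
\bm{B}=\begin{pmatrix}\zero&\zero&\zero\\ \zero&\zero&\zero\\ 1&\zero&\zero\end{pmatrix},
\quad
\bm{g}=\begin{pmatrix}0\\3\\0\end{pmatrix},
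\quad
\bm{h}=\begin{pmatrix}9\\9\\6\end{pmatrix}.
$$
Here $\rho(\bm{A})=2$ and $\bm{c}=\bm{h}^{-}\bm{A}=(-7,-5,-4)$. Condition
\eqref{E-hyp} holds, since $\Tr(\bm{B})=\zero$ and
$\bm{c}\bm{B}^{\ast}\bm{g}=-2$.

The word $\bm{B}\bm{A}$ has degree one and gives
$\theta\geq\bm{c}\bm{B}\bm{A}\bm{g}=4$. The schedule $\bm{x}=(3,3,4)^{T}$ is
feasible, with finish times $(7,4,6)^{T}$ and longest flow time $4$. Hence
$\theta=4$, and we find
$$
\bm{S}^{\ast}=\begin{pmatrix}0&0&\zero\\ \zero&0&\zero\\ 1&1&0\end{pmatrix},
\qquad
\bm{v}=(\bm{c}\bm{S}^{\ast})^{-}=\begin{pmatrix}3\\3\\4\end{pmatrix}.
$$
Both $\bm{S}^{\ast}\bm{g}$ and $\bm{S}^{\ast}\bm{v}$ equal $(3,3,4)^{T}$, so
by \eqref{E-sol} no other schedule is optimal.

\end{document}
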